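# Errors-in-Variables Regression When Only Moments of the Errors Are Known: Minimax Rates for Bounded Designs

Claude

*Autonomous unpublished manuscript*

We study nonparametric regression when each covariate is measured once, with independent and possibly heteroscedastic errors. The average error distribution is ordinary smooth of order $\nu$ and need not be symmetric, and only its first $k\ge1$ moments are known. The covariate ranges over an unknown bounded interval. Its density is positive inside this interval and vanishes to integer orders $a\le b$ at the two ends. The density and its product with the regression function have $\beta\ge a+b+2$ bounded derivatives there. Under a generic nondegeneracy condition, we show that the minimax rate in probability for the integrated squared error on interior intervals is
$$n^{-2\{\beta-(a-k-1)_+\}/\{2\beta+2\nu+2(b-a)+1\}}.$$
The lower bound is local and holds for a two-valued response. In this setting, $k$ moments give the same rate as the entire error distribution if and only if $a=b\le k+1$. When $a\ne b$, no finite number of moments is enough.

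KEY WORDS: Blind deconvolution; Boundary behavior; Errors-in-variables; Heteroscedastic contamination; Minimax rate; Unknown error distribution.

## 1. INTRODUCTION

Our aim is to recover a regression curve $m$ from data $(W_1,Y_1),\dots,(W_n,Y_n)$ that follow the model
$$Y_j=m(X_j)+\eta_j,\qquad W_j=X_j+U_j,\qquad \mathrm E(\eta_j|X_j)=0,\qquad X_j\sim f,\quad U_j\sim P_j.\tag{1}$$
The pairs $(X_j,Y_j)$ are independent and identically distributed. The errors $U_j$ are independent of these pairs and of each other, and $P_j$ may change with $j$ and $n$. We write $g^{\rm ft}(t)=\int e^{itx}g(x)\,dx$ and $\langle t\rangle=(1+t^2)^{1/2}$.

Suppose first that the errors share a known distribution whose Fourier transform decays like $\langle t\rangle^{-\nu}$. The optimal squared error for a curve with $\beta$ derivatives is then of order
$$r_n^0=n^{-2\beta/(2\beta+2\nu+1)}$$
(Fan and Truong 1993). Delaigle and Meister (2007) found the optimal rates for known but unequal $P_j$. For unknown $P_j$ they relied on replicated measurements and a symmetry assumption, and they pointed out that their estimator may then converge more slowly. Delaigle, Hall, and Meister (2008) treated replicates with a common error distribution.

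Often there are no replicates, and the analyst knows only that the errors are centered and perhaps what their variances are. Carroll and Hall (2004) used such moments to estimate approximations to $m$. The curve itself can also be identifiable without side information. Reiersøl (1950) showed this for linear models, and Schennach and Hu (2013) for nonlinear models with independent regression errors. Delaigle and Hall (2016) exploited symmetry of the measurement errors. Closest to our setting, Gassiat, Le Corff, and Lehéricy (2022) identified light-tailed signals with two dependent components under unknown noise, including errors-in-variables models. Their minimax rates, which concern the density of the signal, are logarithmic.

We ask how many moments of the errors must be known to attain $r_n^0$, and what is lost when fewer are known. For a bounded design, the answer depends on how $f$ approaches zero at the ends of its support. If the orders of vanishing are $a\le b$ and $k$ moments are known, then under Conditions A–C below the minimax rate is
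$$r_n=n^{-2\{\beta-(a-k-1)_+\}/\{2\beta+2\nu+2(b-a)+1\}}.\tag{2}$$
Two separate losses appear. Unequal ends raise the degree of ill-posedness from $\nu$ to $\nu+b-a$, however many moments are known. If both ends are flat, a further loss occurs, and each additional moment reduces it until it disappears.

Section 2 defines the estimator and states the upper and lower bounds. Section 3 compares (2) with the case of known errors and describes the limits of the result. All proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

Fix $\nu>0$ and integers $k\ge1$, $0\le a\le b$ and $\beta\ge a+b+2$. The order $a$ refers to the left end; the opposite case follows by reflection. Put $\bar P=n^{-1}\sum_jP_j$ and $\phi=\bar P^{\rm ft}$.

**Condition A.**

(A1) $|\phi(t)|\ge C_1^{-1}\langle t\rangle^{-\nu}$ for all real $t$.

(A2) $\int x^{2k}\,d\bar P(x)\le C_1$, and the first $k$ moments of $\bar P$ are known.

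Let $\mathcal U$ denote the set of $(P_1,\dots,P_n)$ that obey these two bounds. Only the average is restricted. For example, a sample in which half the errors are Laplace and half are centered normal, with bounded variances, satisfies Condition A with $\nu=2$.

Let $[\alpha,\alpha+L]$ be the unknown support of $f$. We describe $f$ and $m$ by the *pair*
$$u(x)=(u_1(x),u_2(x))=(f,mf)(\alpha+x),$$
which vanishes outside $[0,L]$, and we write $L_u=L$. Let $\|u\|_\beta=\max_{j\le\beta}\|u^{(j)}\|_{L_\infty(0,L)}$, where $u^{(\beta-1)}$ is required to be Lipschitz on $[0,L]$. Derivatives at $0$ and $L$ are one-sided.

**Condition B.**

(B1) $C_2^{-1}\le L\le C_2$ and $\|u\|_\beta\le C_2$.

(B2) $u^{(j)}(0)=0$ for $j<a$, $u^{(j)}(L)=0$ for $j<b$, and $u_1(x)\ge C_2^{-1}x^a(L-x)^b$ on $[0,L]$.

(B3) $\mathrm E(Y^2|X)\le C_3$.

Let $\mathcal K$ be the set of pairs that satisfy (B1), (B2) and $\int u_1=1$. By the Arzelà–Ascoli theorem, it is compact for the metric
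$$\operatorname{dist}(u,v)=|L_u-L_v|+\|u(L_u\,\cdot)-v(L_v\,\cdot)\|_{C^{\beta-1}[0,1]}.$$
Under (B2), $m$ extends continuously to the ends of the support. We call a pair *regular* if it also meets the following condition.

**Condition C.**

(C1) $m(\alpha)\ne m(\alpha+L)$.

(C2) The entire functions $f^{\rm ft}$ and $(mf)^{\rm ft}$ have no common complex zero.

For $\mathbf p,\mathbf q\in\mathbb C^2$, put $\mathbf p\wedge\mathbf q=p_1q_2-p_2q_1$. Then (C1) says that $u^{(a)}(0)\wedge u^{(b)}(L)\ne0$. The estimator is built from
$$A_n(t)=n^{-1}\sum_{j=1}^n(1,Y_j)e^{itW_j},\qquad \mathrm EA_n(t)=e^{it\alpha}\phi(t)u^{\rm ft}(t).\tag{3}$$
The errors contribute only a scalar factor to the mean, so $u^{\rm ft}\wedge \mathrm EA_n=0$. This identity and (C2) are the cross-relation and the coprimeness condition of blind channel identification (Xu, Liu, Tong, and Kailath 1995). Gassiat et al. (2022) used a contrast and an assumption of the same type.

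Define
$$T=n^{1/\{2\beta+2\nu+2(b-a)+1\}},\qquad \tau=T^{-\beta-(b-a)},\qquad \omega(t)=\langle t/T\rangle^{-2N},\quad N=\lceil\nu\rceil+1.$$
For $b<r\le a+b$, fix $\zeta_r\in C_c^\infty(0,1)$ with $\int s^j\zeta_r(s)\,ds=r!\,1_{\{j=r\}}$ for $0\le j\le\beta+b$. Let
$$\Gamma(\mathbf p,\mathbf q)=(\mathbf p\wedge\mathbf q)(p_1\bar q_1+p_2\bar q_2)/|\mathbf q|^2,\qquad\Gamma(\mathbf p,0)=0.$$
Write $\kappa_l$ for the $l$th cumulant. For $l\le k$, let $\widehat\kappa_l$ be the $l$th cumulant of the empirical distribution of the $W_j$, minus $\kappa_l(\bar P)$. For $v\in\mathcal K$, set
$$\begin{aligned}
M_1(v)&=\tau^{-2}\int\langle t\rangle^{2a+2+2\nu}|v^{\rm ft}(t)\wedge A_n(t)|^2\omega(t)\,dt,\\
M_2(v)&=T^{2\beta+2b+2}\sum_{r=b+1}^{a+b}\Big|\int\zeta_r^{\rm ft}(-t/T)e^{-itL_v}\,\Gamma\{v^{\rm ft}(t),A_n(t)\}\,dt\Big|^2,\\
M_3(v)&=n\sum_{l=2}^k\{\kappa_l(v_1)-\widehat\kappa_l\}^2,
\end{aligned}$$
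where empty sums are zero.

The term $M_1$ measures the overall violation of the cross-relation. It is insensitive to adding small multiples of $u',\dots,u^{(a)}$ to $u$. The term $M_2$ controls these directions by examining the cross-relation at the one point where the two ends of the design interact. The term $M_3$ brings in the known moments.

The sum $M_1+M_2+M_3$ is continuous on $\mathcal K$, so it has a measurable minimizer $\widehat v$. Our estimator is
$$\widehat m(x)=\widehat v_2(x-\widehat\alpha)/\widehat v_1(x-\widehat\alpha),\qquad\widehat\alpha=\widehat\kappa_1-\kappa_1(\widehat v_1),\tag{4}$$
with $0/0=0$.

### 2.1 Theoretical Properties

We first record that Condition C is generic and give an explicit example.

**Proposition 1.**

(a) The regular pairs form an open subset of $\mathcal K$.

(b) For every $(f,m)$ satisfying (B1) and (B2), there is a real $\lambda$ such that $(f,\,m+se^{\lambda x})$ satisfies Condition C for all but countably many real $s$.

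(c) Condition C holds if $f(\alpha+x)\propto x^a(L-x)^b$ and $m$ is linear and nonconstant.

The lower bound will hold in small neighborhoods. Fix $\alpha$ and a regular pair $u^0$ with a continuous $\beta$th derivative, and let $y_0>\sup|u_2^0/u_1^0|$. Let $\mathcal F_\epsilon$ consist of the distributions of $(X,Y)$ such that

- $Y\in\{-y_0,y_0\}$ and $X$ has support $[\alpha,\alpha+L_{u^0}]$;
- the pair $u$ vanishes to orders $a$ and $b$ at the ends, and $\|u-u^0\|_\beta\le\epsilon$.

**Theorem 1.** Let $\beta\ge a+b+2$, let $r_n$ be as in (2), and let $J$ be a compact interval of positive length.

(a) Let $\mathcal K_0$ be a closed subset of $\mathcal K$ consisting of regular pairs, and let $\delta>0$. Let $\mathcal F$ be the class of distributions satisfying Condition B with $u\in\mathcal K_0$ and $J\subset[\alpha+\delta,\alpha+L-\delta]$. Then estimator (4) satisfies
$$\lim_{d\to\infty}\limsup_{n\to\infty}\sup_{\mathcal F,\,\mathcal U}P\Big(\int_J(\widehat m-m)^2>d\,r_n\Big)=0.$$

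(b) Let $J\subset(\alpha,\alpha+L_{u^0})$, and let $C_1$ exceed a constant that depends only on $\nu$ and $k$. For every $\epsilon>0$ there is $c>0$ such that
$$\liminf_{n\to\infty}\inf_{\tilde m}\sup_{\mathcal F_\epsilon,\,\mathcal U}P\Big(\int_J(\tilde m-m)^2\ge c\,r_n\Big)\ge c.$$
The infimum is over all estimators that use the data and the first $k$ moments of $\bar P$. The bound remains true if the errors are required to be identically distributed.

By Proposition 1(a), for small $\epsilon$ the class $\mathcal F_\epsilon$ lies inside a class $\mathcal F$ with enlarged constants. Hence $r_n$ is the exact local minimax rate at every such $u^0$. The support is known in part (b) and unknown in part (a), so knowing it does not improve the rate.

## 3. COMPARISON WITH THE CASE OF KNOWN ERRORS

**Corollary 1.** In the setting of Theorem 1(b), let $\epsilon$ be small. If the $P_j$ are known, the minimax rate over $\mathcal F_\epsilon$ and $\mathcal U$ is $r_n^0$. This rate is attainable from the first $k$ moments of $\bar P$ alone if and only if $a=b\le k+1$.

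For example, centered errors suffice when $a=b\le2$. When $a=b=3$, the mean is not enough, but the mean and the variance are. When $a=0$ and $b=1$, as for the density $2(1-x)$ on $[0,1]$, the rate is $n^{-2\beta/(2\beta+2\nu+3)}$ for every $k$.

The proof of the lower bound shows where the two losses come from. Convolving $u$ with a kernel and the error distribution with the inverse kernel leaves (3) unchanged. The only obstacle is that the convolved pair has too large a support.

- An oscillating kernel produces one oscillation from each end of the design. The one from the sharper end can be placed inside the support. The other must be deleted, but at frequency $T$ it is smaller by the factor $T^{-(b-a)}$, so its absence is hard to detect.
- A narrow kernel can be replaced by two inward-pointing kernels, one at each end, that have the same leading moments. This moves part of the $(k+1)$th cumulant from the errors to the design. Butucea and Matias (2005) used a related exchange of scale between signal and noise.

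The replicate-based estimator of Delaigle and Meister (2007) deconvolves an average of two errors. That average is smooth of order $2\nu$, for which the Fan–Truong rate is $n^{-2\beta/(2\beta+4\nu+1)}$. Under Conditions A–C, single measurements give a faster rate whenever $b-a<\nu$ and $a\le k+1$. Their method, however, does not need a bounded design.

Our result has the following limits. The estimator uses $a$, $b$, $\beta$, $\nu$ and $C_2$, and we have not studied adaptation, computation or finite-sample behavior. The lower bound uses asymmetric errors, so the rate under a symmetry assumption is not determined. We also do not treat $\beta<a+b+2$ or pairs that violate Condition C.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $u^{(r)}$ for the classical derivative on $(0,L)$, extended by zero, and $D$ for differentiation of distributions on $\mathbb R$. For $u\in\mathcal K$ and $r\le\beta$,
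$$D^ru=u^{(r)}+\sum_{j<r}\big\{u^{(j)}(0)\delta_0^{(r-1-j)}-u^{(j)}(L)\delta_L^{(r-1-j)}\big\}.\tag{A.1}$$
Thus $D^lu=u^{(l)}$ for $l\le a$, and $D^{a+1}u$ is a finite measure. The latter gives
$$|u^{\rm ft}(t)|\le C\langle t\rangle^{-a-1},\qquad t\in\mathbb R.\tag{A.2}$$

Put $S_{u,w}=u_1*w_2-u_2*w_1$, so that $S_{u,w}^{\rm ft}=u^{\rm ft}\wedge w^{\rm ft}$. For $u,v\in\mathcal K$, place $a+1$ derivatives on $u$ and $b+1$ on $v$, and apply (A.1). On $(0,L_u+L_v)$ we obtain
$$D^{a+b+2}S_{u,v}=-\{u^{(a)}(0)\wedge v^{(b)}(L_v)\}\delta_{L_v}-\{u^{(b)}(L_u)\wedge v^{(a)}(0)\}\delta_{L_u}+O(1),\tag{A.3}$$
where $O(1)$ is a function bounded uniformly over $\mathcal K^2$.

Define $\|F\|_T^2=\int\langle t\rangle^{2a+2}|F|^2\omega$. Each $\zeta_r^{\rm ft}$ is a Schwartz function with a zero of order $r\ge a+1$ at the origin. Hence
$$\langle t/T\rangle|\zeta_r^{\rm ft}(-t/T)|\le C\omega(t)\min\{1,(\langle t\rangle/T)^{a+1}\}.\tag{A.4}$$
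Since $\int\omega\le CT$, the Cauchy–Schwarz inequality gives
$$\int\langle t/T\rangle|\zeta_r^{\rm ft}(-t/T)F(t)|\,dt\le CT^{-\beta-b-1/2}\,\|F\|_T/\tau.\tag{A.5}$$

**Lemma A.1.** Let $u\in\mathcal K$ be regular.

(a) All pairs in $\mathcal K$ close enough to $u$ are regular.

(b) A function $w\in L_1(0,L_u)^2$ satisfies $S_{u,w}=0$ if and only if it is a linear combination of $u,u',\dots,u^{(a)}$.

(c) If $v\in\mathcal K$ and $S_{u,v}=0$, then $v=u$.

*Proof.* Take Fourier transforms in (A.1) with $r=b+2$. For complex $t$ with $|t|\ge1$,
$$u^{\rm ft}(t)=(-it)^{-a-1}\{u^{(a)}(0)+O(|t|^{-1})\}-e^{itL}(-it)^{-b-1}\{u^{(b)}(L)+O(|t|^{-1})\}.$$
The integral remainder is $O(|t|^{-b-2}\max(1,|e^{itL}|))$. We have put it in the first braces if $|e^{itL}|\le1$ and in the second otherwise. The two leading vectors are linearly independent by (C1), so
$$|u^{\rm ft}(t)|\ge c\big(|t|^{-a-1}+|e^{itL}|\,|t|^{-b-1}\big),\qquad|t|\ge t_0.\tag{A.6}$$
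The same $c$ and $t_0$ serve in a neighborhood of $u$. On $|t|\le t_0$, the vector $u^{\rm ft}$ has no zero and depends continuously on $u$. This proves (a).

For (b), the "if" part is clear. Conversely, $u^{\rm ft}\wedge w^{\rm ft}=0$ and (C2) imply that $w^{\rm ft}=Vu^{\rm ft}$ for an entire scalar function $V$. Since $|w^{\rm ft}(t)|\le\|w\|_1\max(1,|e^{itL}|)$, (A.6) gives $V(t)=O(|t|^{b+1})$. So $V$ is a polynomial. On the real line $V(t)=o(|t|^{a+1})$ by the Riemann–Lebesgue lemma, so its degree is at most $a$.

For (c), note that as $x\downarrow0$,
$$x^{-2b-1}S_{u,v}(L_u+L_v-x)\to u^{(b)}(L_u)\wedge v^{(b)}(L_v)/(2b+1)!.$$
Thus $v^{(b)}(L_v)$ is a multiple of $u^{(b)}(L_u)$, and it is nonzero by (B2). By (C1), the first atom in (A.3) is nonzero, which forces $L_v=L_u$. Now (b) applies. Since $v$ vanishes to order $a$ at $0$, it is a multiple of $u$, and $\int v_1=1$ gives $v=u$. ∎

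### Proof of Proposition 1

Part (a) is Lemma A.1(a).

For (b), the zeros of $f^{\rm ft}$ are countable. Choose $\lambda\ne0$ so that $f^{\rm ft}(z-i\lambda)\ne0$ at every zero $z$. For each such $z$, the value $(mf)^{\rm ft}(z)+sf^{\rm ft}(z-i\lambda)$ vanishes for at most one $s$. Also, (C1) fails for only one $s$.

For (c), take $\alpha=0$. A common zero would be a double zero of $f^{\rm ft}$. The identity $D\{x(L-x)f\}=\{(a+1)L-(a+b+2)x\}f$ transforms into a homogeneous linear second-order equation for $f^{\rm ft}$ whose only finite singular point is $0$. A double zero elsewhere would force $f^{\rm ft}\equiv0$, whereas $f^{\rm ft}(0)=1$. ∎

### Stability of the Cross-Relation

For $u\in\mathcal K$, $L=L_u$ and $w\in L_1(0,L)^2$, define $\mathcal Rw=(\mathcal R_1w,\mathcal R_2w)$ on $(0,L)$ by
$$\begin{aligned}
\mathcal R_1w(x)&=u^{(a)}(0)\wedge w(x)+\int_0^xu^{(a+1)}(x-y)\wedge w(y)\,dy,\\
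\mathcal R_2w(x)&=-u^{(b)}(L)\wedge w(x)+\int_x^Lu^{(b+1)}(L+x-y)\wedge w(y)\,dy,
\end{aligned}$$
and by zero elsewhere. From (A.1),
$$D^{a+1}S_{u,w}=\mathcal R_1w\ \text{ on }(-\infty,L),\qquad D^{b+1}S_{u,w}=\mathcal R_2w(\cdot-L)\ \text{ on }(L,\infty).\tag{A.7}$$
The operator $\mathcal R$ is a continuous counterpart of Sylvester's resultant matrix. See Gohberg, Kaashoek, and Lerer (2007) for operators of this kind.

**Lemma A.2.** Let $\mathcal K_1\subset\mathcal K$ be a compact set of regular pairs. Uniformly in $u\in\mathcal K_1$, each $w\in L_1(0,L_u)^2$ can be written as $w=\sum_{l=0}^ac_lu^{(l)}+e$, where
$$\|e\|_1\le C\|\mathcal Rw\|_1,\qquad|e(x)|\le C\{|\mathcal Rw(x)|+\|\mathcal Rw\|_1\}\ \text{ a.e.}$$

*Proof.* By (C1), $\mathcal R$ is an invertible constant matrix plus truncated convolutions with bounded kernels. These convolutions are compact on $L_1(0,L)$, so $\mathcal R$ has closed range. By (A.7) and compact support, $\mathcal Rw=0$ if and only if $S_{u,w}=0$. The kernel is therefore the $(a+1)$-dimensional space in Lemma A.1(b).

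Fix a closed complement $\mathcal W$ of the kernel. Then $\mathcal R$ is bounded below on $\mathcal W$, which gives the first inequality for this $u$. After rescaling to $[0,1]$, $\mathcal R$ is norm continuous in $u$, because $b+1\le\beta-1$. So the lower bound on $\mathcal W$ persists for nearby pairs. Their kernels also have dimension $a+1$, so $\mathcal W$ still complements them. Compactness of $\mathcal K_1$ gives uniformity.

The second inequality follows from $\mathcal Re=\mathcal Rw$ by inverting the constant matrix. ∎

**Lemma A.3.** For $\mathcal K_1$ as above, there is $d_0>0$ with the following property. Let $u,v\in\mathcal K_1$ satisfy $\operatorname{dist}(u,v)\le d_0$ and $L_v\le L_u$. Suppose that $S=S_{u,v}$ satisfies $\|S^{\rm ft}\|_T\le B\tau$, and put
$$H=T^{\beta+b+1}\max_{b<r\le a+b}\Big|\int S(L_u+s/T)\zeta_r(s)\,ds\Big|,$$
with $H=0$ if $a=0$. Then, for $T\ge T_0(B)$ and with $C=C(B)$, we have $L_u-L_v\le CT^{-2}$, $H\le CT^{1/2}$, and
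$$v=u+\sum_{l=1}^ac_lu^{(l)}+e,\qquad\|e\|_1+\|e\|_{L_2(0,L_v)}\le CT^{-\beta},\qquad|c_l|\le C(1+H)T^{a-l-\beta}.\tag{A.8}$$

*Proof.* Write $L=L_u$, $\ell=L-L_v$, $I=(0,L_v)$ and $(h_1,h_2)=\mathcal Rv$. Fourier inversion gives
$$\int S(L+s/T)\zeta_r(s)\,ds=\frac1{2\pi}\int\zeta_r^{\rm ft}(-t/T)e^{-itL}S^{\rm ft}(t)\,dt.\tag{A.9}$$
So $H\le CT^{1/2}$ by (A.5).

*Step 1: bounds on $I$.* Almost everywhere on $I$,
$$h_1^{(\beta)}(x)=u^{(a)}(0)\wedge v^{(\beta)}(x)+\int_0^xu^{(a+1)}(y)\wedge v^{(\beta)}(x-y)\,dy+\sum_{j=a}^{\beta-1}u^{(a+\beta-j)}(x)\wedge v^{(j)}(0).$$
This is bounded. The same calculation for the reflected pairs, with $b$ in place of $a$, shows that $h_2^{(\beta)}$ is bounded on $I$.

Let $h$ be $h_1$ or $h_2$. By (A.7), Parseval's identity and the bound on $\|S^{\rm ft}\|_T$,
$$\Big|\int h\chi\Big|\le CT^{-\beta}\sum_{j\le N+b-a}T^{-j}\|\chi^{(j)}\|_2,\qquad\chi\in C_c^\infty(I).$$
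Divide $I$ into $\lceil T\rceil$ equal cells. On each cell, let $\Pi$ be a Taylor polynomial of $h$ of degree $\beta-1$, so that $|h^{(j)}-\Pi^{(j)}|\le CT^{j-\beta}$ for $j<\beta$. On each cell, take $\chi$ to be $\Pi$ times a rescaled copy of a fixed nonnegative bump function.

Equivalence of norms on polynomials gives $\int\Pi\chi\ge c\|\Pi\|_2^2$, $\|\chi^{(j)}\|_2\le CT^j\|\Pi\|_2$ and $|\Pi^{(j)}|\le CT^{j+1/2}\|\Pi\|_2$. Hence $\|\Pi\|_2\le CT^{-\beta}$, and
$$\|h\|_{L_2(I)}\le CT^{-\beta},\qquad\sup_I|h^{(j)}|\le CT^{j+1/2-\beta}\quad(j<\beta).\tag{A.10}$$

*Step 2: the interval $(L_v,L)$.* Suppose that $\ell>0$. On this interval $h_2=0$. By (A.3), $S^{(a+b)}$ is continuous at $L_v$ and $L$, and between them
$$S^{(a+b+1)}=h_1^{(b)}(L_v-)-u^{(a)}(0)\wedge v^{(b)}(L_v)+O(\ell).$$
For small $d_0$ and large $T$, (C1) and (A.10) show that this has constant sign and is bounded away from zero. Therefore
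$$c\,\ell\le|S^{(a+b)}(L_v)|+|S^{(a+b)}(L)|\le CT^{b-\beta}\le CT^{-2}.$$
Here we used (A.10). The two terms equal $|h_1^{(b-1)}(L_v-)|$ and $|h_2^{(a-1)}(0+)|$, which must be read as $|\int_Ih_1|$ if $b=0$ and $|\int_Ih_2|$ if $a=0$.

Taylor expansion at $L_v$ now gives $|h_1|\le C(T^{1/2-\beta}+\ell^b)$ on $(L_v,L)$. Because $(b+1)(\beta-b)\ge\beta$, the integral of $|h_1|$ over this interval is at most $CT^{-\beta}$. Thus $\|\mathcal Rv\|_1\le CT^{-\beta}$.

Apply Lemma A.2 to $w=v$. Integrating the first component gives $|c_0-1|\le\|e\|_1$, so we may absorb $(c_0-1)u$ into $e$. This proves the representation in (A.8) and the bound on $e$.

*Step 3: the coefficients.* For $b<r\le a+b$, let $\lambda_r(w)=\int_0^Lu^{(r)}(L-y)\wedge w(y)\,dy$. If $w=v$ or $w=u^{(l)}$ with $l\le a$, then (A.1) gives
$$S_{u,w}^{(r)}(L+)=\lambda_r(w)-\sum_{j=b}^{r-1}u^{(j)}(L)\wedge w^{(r-1-j)}(0).$$
For $w=v$ the sum vanishes, since $r-1-j<a$. For $w=u^{(l)}$ the left side vanishes. Hence $\lambda_r(u^{(l)})=0$ if $r+l\le a+b$, and $\lambda_r(u^{(l)})=u^{(b)}(L)\wedge u^{(a)}(0)$ if $r+l=a+b+1$.

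Applying $\lambda_r$ to the representation of $v$, we find
$$S^{(r)}(L+)=\sum_{l=a+b+1-r}^ac_l\lambda_r(u^{(l)})+O(T^{-\beta}).$$
This system is triangular, with bounded entries and a diagonal bounded away from zero. Thus
$$|c_l|\le CT^{-\beta}+C\sum_{r=b+1}^{a+b+1-l}|S^{(r)}(L+)|.$$
By Step 1, $S^{(\beta+b+1)}$ is bounded on $(L,L+L_v)$. Taylor's formula and the moments of $\zeta_r$ give $|S^{(r)}(L+)|\le C(1+H)T^{r-\beta-b-1}$. The bound on $c_l$ follows. ∎

### Proof of Theorem 1(a)

We use two properties of $\Gamma$. First, $|\Gamma(\mathbf p,\mathbf q)|\le|\mathbf p|^2$. Second, for complex $\lambda\ne0$,
$$|\Gamma\{\mathbf p,\lambda(\mathbf p+\mathbf w)\}-\mathbf p\wedge\mathbf w|\le|\mathbf w|^2.\tag{A.11}$$
Indeed, $\lambda$ cancels, and with $\mathbf q=\mathbf p+\mathbf w\ne0$ the difference is $-(\mathbf q\wedge\mathbf w)(w_1\bar q_1+w_2\bar q_2)/|\mathbf q|^2$. If $\mathbf q=0$, it is zero.

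*Step 1: the stochastic terms.* Let $u$ be the true pair. Put $\psi(t)=e^{it\alpha}\phi(t)$, $\xi=A_n-\mathrm EA_n$ and $z=\xi/\psi$, so that $A_n=\psi\,(u^{\rm ft}+z)$. Define
$$\Xi=\tau^{-2}\int\langle t\rangle^{2\nu}|\xi|^2\omega,\qquad Z_r=T^{\beta+b+1}\int\zeta_r^{\rm ft}(-t/T)e^{-itL_u}\,u^{\rm ft}\wedge z\,dt.$$
We have $\mathrm E|\xi(t)|^2\le C/n$ and $\int\langle t\rangle^{2\nu}\omega\le CT^{2\nu+1}=Cn\tau^2$. So $\mathrm E\Xi\le C$.

The variable $T^{-\beta-b-1}Z_r$ is the centered average of the independent variables $F_r(W_j)\wedge(1,Y_j)$, where
$$F_r(x)=\int\zeta_r^{\rm ft}(-t/T)e^{it(x-L_u)}u^{\rm ft}(t)/\psi(t)\,dt.$$
Conditioning on $U_j$ and using (B1) and (B3), we bound their second moments by $C\|F_r\|_2^2$. By Parseval's identity, (A1), (A.2) and (A.4), this is at most $CT^{2\nu-2a-1}$. Hence $\mathrm E|Z_r|^2\le C$.

By (A2), the first $k$ sample moments of the $W_j$ estimate those of $f*\bar P$ with mean squared error $O(n^{-1})$. It follows that the event
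$$\Xi+\sum_r|Z_r|^2+n\sum_{l=1}^k\{\widehat\kappa_l-\kappa_l(f)\}^2\le B$$
has probability tending to $1$ as $B\to\infty$, uniformly in $n$, $\mathcal F$ and $\mathcal U$. We work on this event from now on. Constants may depend on $B$, and $n$ is large.

*Step 2: a preliminary bound.* By (A1), $\int|z|^2\omega\le C\tau^2$, and so $\|u^{\rm ft}\wedge z\|_T\le C\tau$. We have $M_1(u)+M_3(u)\le C$. Also $M_2(u)\le C$, by (A.4), (A.11) and $\tau^2\le T^{-\beta-b-1}$. So $M_1(v)$, $M_2(v)$ and $M_3(v)$ are bounded, where $v=\widehat v$.

The identity $\psi\,(v^{\rm ft}\wedge u^{\rm ft})=v^{\rm ft}\wedge A_n-v^{\rm ft}\wedge\xi$, together with (A1) and (A.2), gives
$$\|v^{\rm ft}\wedge u^{\rm ft}\|_T\le C\tau.$$
The function $\int_{-1}^1|v^{\rm ft}\wedge u^{\rm ft}|^2$ is continuous on the compact set $\mathcal K_0\times\mathcal K$. By analyticity and Lemma A.1(c), it vanishes only when $v=u$. Therefore $\operatorname{dist}(u,v)\to0$ uniformly.

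By Lemma A.1(a), $\mathcal K_0$ has a compact neighborhood $\mathcal K_1$ in $\mathcal K$ that consists of regular pairs. So Lemma A.3 applies to $(u,v)$ or to $(v,u)$, according to which support is longer.

*Step 3: $H$ is bounded.* Assume that $a\ge1$. For $|t|\le T^2$, the bounds $H\le CT^{1/2}$ and $\beta\ge2a+2$ give
$$\Big|\sum_lc_l(-it)^l\Big|\le CT^{2a+1/2-\beta}\le CT^{-1}.$$
Take Fourier transforms in (A.8). For either ordering of the pairs, we obtain on $|t|\le T^2$
$$u^{\rm ft}=Qv^{\rm ft}+E,\qquad|Q-1|\le CT^{-1},\qquad|E|\le CT^{-\beta},$$
with $Q$ scalar. Thus $A_n=\psi Q\{v^{\rm ft}+(E+z)/Q\}$, and (A.11) yields
$$\Gamma(v^{\rm ft},A_n)=Q^{-1}\,v^{\rm ft}\wedge u^{\rm ft}+Q^{-2}\,u^{\rm ft}\wedge z+O(T^{-2\beta}+|z|^2).$$
Multiply by $\zeta_r^{\rm ft}(-t/T)e^{-itL_v}$ and integrate over $|t|\le T^2$. The remainder contributes $O(T^{1-2\beta}+\tau^2)=O(T^{-\beta-b-1})$.

In the first term, replace $Q^{-1}e^{-itL_v}$ by $e^{-it\max(L_u,L_v)}$. In the second, replace $Q^{-2}e^{-itL_v}$ by $e^{-itL_u}$. Since $|L_u-L_v|\le CT^{-2}$, each factor changes by at most $CT^{-1}\langle t/T\rangle$. By (A.5), the integrals change by $O(T^{-\beta-b-3/2})$.

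For $|t|>T^2$, the ratio $|\zeta_r^{\rm ft}(-t/T)|/\omega(t)$ is uniformly smaller than any fixed negative power of $T$. Also, $\Gamma(v^{\rm ft},A_n)$ and $v^{\rm ft}\wedge u^{\rm ft}$ are bounded, and $\int|z|\omega\le CT^{1/2}$. So all three integrals may be extended to $\mathbb R$ at a cost of $O(T^{-\beta-b-1})$. In view of (A.9),
$$H\le C\{M_2(v)^{1/2}+\max_r|Z_r|+1\}\le C.$$
Consequently $|c_l|\le CT^{a-l-\beta}$, and $\max_lc_l^2\le CT^{-\beta}$.

*Step 4: conclusion.* The bound (A.13) below is symmetric in the two pairs, so we may label them as in (A.8). Put $c_l=0$ for $l>a$. Near $t=0$,
$$v_1^{\rm ft}/u_1^{\rm ft}=1+\sum_lc_l(-it)^l+e_1^{\rm ft}/u_1^{\rm ft}.$$
Taking logarithms and differentiating at $0$ gives
$$\kappa_l(v_1)-\kappa_l(u_1)=(-1)^l\,l!\,c_l+O(T^{-\beta}),\qquad1\le l\le k.\tag{A.12}$$
For $2\le l\le k$, the left side is $O(n^{-1/2})=O(T^{-\beta})$, because $M_3$ is bounded at both pairs. For $l>k$ we use Step 3. Therefore
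$$\sum_{l\ge2}|c_l|\le CT^{-\beta+(a-k-1)_+}=Cr_n^{1/2}.$$

Let $x\in J-\kappa_1(f)$ and $y=x+\kappa_1(v_1)$. For large $n$, the point $y$ stays at distance at least $\delta/2$ from the ends of both supports. By (A.12), $x+\kappa_1(u_1)=y+c_1+O(T^{-\beta})$. Hence
$$u\{x+\kappa_1(u_1)\}=u(y)+c_1u'(y)+O(T^{-\beta}).$$
Subtracting this from (A.8) gives
$$\int_{J-\kappa_1(f)}\big|v\{x+\kappa_1(v_1)\}-u\{x+\kappa_1(u_1)\}\big|^2dx\le Cr_n.\tag{A.13}$$
Using $\widehat\kappa_1$ in place of $\kappa_1(f)$ in (4) changes the numerator and denominator on $J$ by $O(n^{-1/2})$. The denominators of $\widehat m$ and $m$ are bounded below on $J$ by (B2). Thus $\int_J(\widehat m-m)^2\le Cr_n$ on the event of Step 1. ∎

### Proof of Theorem 1(b)

We use the following facts from Tsybakov (2009, Theorems 2.2 and 2.5 and Lemma 2.9). Consider $N_1+1$ sampling distributions whose regression curves are pairwise at least $2\Delta$ apart in $L_2(J)$. Suppose that their Kullback–Leibler divergences from the first one are bounded if $N_1=1$, or at most $(\log N_1)/10$ if $N_1\ge2$. Then every estimator has $L_2(J)$ error at least $\Delta$, with probability bounded away from zero, under one of them. Moreover, for $s\ge8$, the set $\{0,1\}^s$ contains $0$ and at least $2^{s/8}$ further points with pairwise Hamming distances at least $s/8$.

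*Step 1: the reference model.* Take $\alpha=0$ and, without loss of generality, $\epsilon$ small. Approximate $u^0$ in $\|\cdot\|_\beta$ by polynomials, and restore the end conditions and unit mass by a small polynomial correction. This gives a polynomial pair $p$ such that $u=p\,1_{[0,L]}$ is admissible, $\|u-u^0\|_\beta\le\epsilon/2$, and $p_2/p_1$ is nonconstant.

Let $G_\nu$ be the symmetric gamma distribution with transform $\langle t\rangle^{-\nu}$. Let $P^0=G_\nu*(\delta_0+t_{2k+1})/2$, where $t_{2k+1}$ is Student's distribution. The latter has a positive transform and $2k\ge k+1$ moments, and $G_\nu$ has exponential tails. So the transform $\phi^0$ of $P^0$ satisfies
$$\phi^0(t)\ge\tfrac12\langle t\rangle^{-\nu},\qquad|D^j\phi^0(t)|\le C\langle t\rangle^{-\nu}\quad(j\le k+1).$$
In addition, $P^0(dx)\ge c\langle x\rangle^{-2k-2}dx$ and $P^0([x,x+1])\le C\langle x\rangle^{-2k-2}$.

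*Step 2: the alternatives.* Let $q_0=\lceil\nu\rceil$ and $q=\deg p+q_0+k+2$, and let $\gamma>0$ be small. We use two choices of kernels $\rho^-$ and $\rho^+$.

(I) Choose a closed interval $J'\subset J$ of positive length on which the nonzero polynomial $p\wedge p^{(a)}(0)$ has no zero. Let $l$ range over the $s\asymp T$ integers with $[l/T,(l+1)/T]\subset J'$. For a fixed nonzero $K\in C_c^\infty(0,1)$ and $\theta\in\{0,1\}^s$, put
$$\rho^-(x)=\gamma T^{a+1-\beta}\sum_l\theta_lK^{(q)}(Tx-l),\qquad\rho^+=0.$$

(II) Choose $K^-\in C_c^\infty(0,1)$ and $K^+\in C_c^\infty(-1,0)$ with $\int x^jK^\pm(x)\,dx=1_{\{j=k+1\}}$ for $j<q$. Put
$$\rho^\pm(x)=\gamma T^{a+1-\beta}K^\pm(Tx),\qquad s=1.$$

In both cases the moments of $\rho^-$ of orders $0,\dots,k$ vanish. Also $\rho^--\rho^+=\sigma^{(q)}$, where $\sigma$ is smooth, has support in $[-L,L]$, and satisfies
$$\|\sigma^{(j)}\|_2\le C\gamma T^{a+1-\beta-q+j}(s/T)^{1/2}.$$
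Write $u=u^--u^+$, where $u^-=p\,1_{(0,\infty)}$ and $u^+=p\,1_{(L,\infty)}$. Define
$$u^*=u+\rho^-*u^--\rho^+*u^+,\qquad P^*=P^0+\sum_{j\ge1}(-\rho^-)^{*j}*P^0.$$

We check that $u^*$ is admissible. The kernels $\rho^-$ and $\rho^+$ have compact supports in $(0,L)$ and $(-L,0)$, and $\rho^-*p=\rho^+*p$. Hence $u^*-u\in C_c^\infty(0,L)^2$. The distributions $D^{a+1}u^\pm$ are locally finite measures, and the derivatives of $\rho^\pm$ up to order $\beta-a-1$ are bounded by $C\gamma$. So $\|u^*-u\|_\beta\le C\gamma$, and $|u^*-u|\le C\gamma x^a(L-x)^b$. Furthermore,
$$u^*=(\delta_0+\rho^-)*u+R,\qquad R=\sigma*D^qu^+=\sum_{j=b}^{\deg p}p^{(j)}(L)\,\sigma^{(q-1-j)}(\cdot-L).\tag{A.14}$$
This shows that $\int u_1^*=1$. For small $\gamma$, therefore, $u^*$ defines a member of $\mathcal F_\epsilon$.

Next we check $P^*$. The function $|(\rho^-)^{*j}|$ is at most $\|\rho^-\|_\infty\|\rho^-\|_1^{j-1}$ and vanishes outside $[0,jL]$. Also $P^0([x-jL,x])\le Cj^{2k+3}\langle x\rangle^{-2k-2}$. Since $\|\rho^-\|_\infty\to0$, we obtain $|P^*-P^0|\le P^0/2$ for large $n$. The transform of $P^*$ is $\phi^*=\phi^0/\{1+(\rho^-)^{\rm ft}\}$. Thus $P^*$ is a probability distribution with the same first $k$ moments as $P^0$, and it satisfies Condition A for large $C_1$. The derivatives of $\phi^*$ up to order $k+1$ are $O(\langle t\rangle^{-\nu})$.

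*Step 3: the divergence.* Give all errors the distribution $P^0$ under $u$, and $P^*$ under $u^*$. Under the first model, the joint density of $(W,Y)$ at $Y=\pm y_0$ is
$$\tfrac12(u_1\pm u_2/y_0)*P^0\ge c\langle x\rangle^{-2k-2}.$$
By (A.14), $u^**P^*-u*P^0=R*P^*$. As in Fan (1991), Parseval's identity bounds the $\chi^2$ divergence for one observation by
$$C\int|R*P^*|^2\langle x\rangle^{2k+2}dx\le C\sum_{j\le k+1}\|D^j(R^{\rm ft}\phi^*)\|_2^2.$$
By (A.14), $R=R_0^{(q_0)}$, where $R_0$ has support in $[0,2L]$ and
$$\|R_0\|_2+T^{-1}\|R_0'\|_2\le C\gamma T^{a-b-\beta-q_0}(s/T)^{1/2}.$$
Each $|D^j(R^{\rm ft}\phi^*)|$ is at most $C\langle t\rangle^{q_0-\nu}\sum_{l\le k+1}|(x^lR_0)^{\rm ft}|$, and $\langle t\rangle^{q_0-\nu}\le T^{q_0-\nu}\langle t/T\rangle$. The $\chi^2$ divergence is therefore at most
$$C\gamma^2s\,T^{2(a-b-\beta-\nu)-1}=C\gamma^2s/n.$$
So the Kullback–Leibler divergence for the whole sample is at most $C\gamma^2s$.

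*Step 4: separation.* On $J$, the two regression curves differ by $p\wedge(u^*-u)/(p_1u_1^*)$.

In case (I), $u^*-u=\sum_{j=a}^{\deg p}p^{(j)}(0)\sigma^{(q-1-j)}$. On the $l$th cell this depends only on $\theta_l$, and it equals
$$\theta_l\gamma T^{-\beta}\{p^{(a)}(0)K^{(q-1-a)}(Tx-l)+O(T^{-1})\}.$$
Each coordinate in which two vectors $\theta$ differ thus contributes at least $c\gamma^2T^{-2\beta-1}$ to the squared distance between their curves. For small $\gamma$, the cited facts give a lower bound of order $T^{-2\beta}$. This is $r_n$ if $a\le k+1$.

If $a>k+1$, we use case (II). For large $n$, on $J$,
$$u^*-u=\rho^-*p=\frac{(-1)^{k+1}}{(k+1)!}\,\gamma T^{a-k-1-\beta}\,p^{(k+1)}.$$
It remains to show that the polynomial $p\wedge p^{(k+1)}$ is not identically zero. Subtracting a multiple of $p_1$ from $p_2$ does not change it. So we may assume that the lowest-order terms of $p_1$ and $p_2$ have degrees $a$ and $a'>a$. Its coefficient of $x^{a+a'-k-1}$ is then a nonzero multiple of
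$$a'!/(a'-k-1)!-a!/(a-k-1)!>0.$$
The squared distance between the two curves is therefore at least $c\gamma^2T^{2(a-k-1-\beta)}=c\gamma^2r_n$, and their divergence is bounded. ∎

### Proof of Corollary 1

Let $T_0=n^{1/(2\beta+2\nu+1)}$. If $\phi$ is known, estimate $(f,mf)$ by the inverse transform of $K_0^{\rm ft}(t/T_0)A_n(t)/\phi(t)$, where $K_0\in C_c^\infty$ is a kernel of order $\beta$. On $J$, the bias is $O(T_0^{-\beta})$ and the variance is $O(T_0^{2\nu+1}/n)$. The ratio of the two components attains $r_n^0$.

For the lower bound, keep the errors equal to $P^0$ and take $u^*=u+R$, with
$$R=\Big(0,\ \gamma T_0^{-\beta}\sum_l\theta_lK^{(q)}(T_0x-l)\Big).$$
Step 3 above, with $T_0$ in place of $T$ and without the factor $T^{a-b}$, gives divergences at most $C\gamma^2s$, where $s\asymp T_0$. Each differing coordinate contributes at least $c\gamma^2T_0^{-2\beta-1}$ to the squared distance. So the known-error rate is $r_n^0$.

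The last assertion follows from Theorem 1, since the exponents of $r_n$ and $r_n^0$ agree exactly when $b=a\le k+1$. ∎
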